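\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ask}{\mathsf{ask}}
\newcommand{\now}{\mathsf{now}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\commit}{\mathsf{commit}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\dTA}{\textit{dTA}}

\begin{document}

\title{Timed Non-Interference Control Is Undecidable\\
When the Controller Has Fewer Clocks than the Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benattar, Cassez, Lime and Roux showed how to decide whether a timed
automaton with a deterministic low-level part can be controlled so as to
satisfy \emph{Strong Non-deterministic Non-Interference} (SNNI). Their
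controller adds a copy of every clock of the plant. We show that giving up
even one of these clocks destroys decidability.

We consider non-blocking controllers that are deterministic timed automata
with rational constants. They see every action, location and clock of the
plant, and have $k$ clocks of their own. For plants of the above class with
$n$ clocks, the existence of such a controller enforcing SNNI is decidable if
and only if $k\geq n$. For $1\leq k<n$ it is undecidable even when the plant
is deterministic and both plant and controller use only the constants $0$ and
$1$. Fixing the clocks and constants of the controller, the usual remedy in
timed control, thus fails for non-interference. For $k=0$ and arbitrary
rational constants, the problem is undecidable for deterministic one-clock
plants, whether or not the controller has discrete memory.
\end{abstract}

\begin{IEEEkeywords}
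Non-Interference, Timed Automaton, Control, Bounded Resources, Undecidability
\end{IEEEkeywords}

\section{Introduction}

A system can give away a secret through the dates of its public actions.
\emph{Non-interference} rules this out. The actions are divided into
high-level and low-level ones, and the property SNNI~\cite{FG,GMR} requires
that every timed sequence of low-level actions of the system can also be
produced without any high-level action. When a system, the \emph{plant}, fails
this test, one may try to repair it with a controller that forbids some
actions and some delays.

Benattar, Cassez, Lime and Roux~\cite{BCLR} proved that the existence of such
a controller is EXPTIME-complete for the class \dTA{} of timed automata whose
low-level part is deterministic. Their controller runs a second copy of the
plant, which tracks the state the plant would be in had no high-level action
occurred. The number of clocks is therefore doubled. Safety objectives have no
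such cost, since for them the clocks of the plant are enough~\cite{MPS,CP}.
The region graph of the repaired system is exponential in its number of
clocks, so one would like an algorithm that adds only the clocks that are
needed. We prove that there is no such algorithm.

\smallskip
\noindent\textbf{\textit{Related Work.}}
In timed control, bounding the resources of the controller is the standard way
to \emph{obtain} decidability. Once the clocks and constants of the controller
are fixed, control is decidable against non-deterministic specifications of
undesired behaviors~\cite{DM}, and under partial observation~\cite{BDMP}.
Clemente, Lasota and Pi\'orkowski~\cite{CLP} showed that fixing the number of
clocks alone is enough in timed B\"uchi--Landweber games, for a controller
that uses integer constants and does not choose the delays. All these
objectives constrain one run at a time, whereas SNNI compares two runs of the
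controlled system. Theorem~\ref{thm-k} shows that these decidability results
do not extend to SNNI.

Without a bound on precision, control is known to be undecidable for an
unknown sampling rate~\cite{CHR}. It is also undecidable under partial
observation, even for controllers with a bounded number of
locations~\cite{PF}. Lasota et al.~\cite{LLPP} recently proved undecidability
for non-deterministic one-clock winning conditions. These are the results
closest to Theorem~\ref{thm-zero}, in which the plant is deterministic, has
one clock and is fully observed. Undecidability has also been shown for the
control of timed opacity by controllers with partial observation~\cite{ADL}.

Our proofs borrow several ideas. Games with two incomparably informed players
are undecidable~\cite{PR79,PR90}, and tilings can be used to prove
it~\cite{Janin}. Specifications that compare runs can express such
games~\cite{FHLST}. The staggered information in Section~\ref{sec-blocks} is
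that of Rubinstein's electronic mail game~\cite{Rub}, and the layout of rows
one time unit apart in Section~\ref{sec-zero} comes from~\cite{AD}. The new
point in Theorem~\ref{thm-k} is that the two players are one fully observing
controller, placed in two runs. The decisive move of one of them is the choice
of whether to reset a clock.

\smallskip
\noindent\textbf{\textit{Our Contribution.}}
We study non-blocking controllers that are deterministic timed automata with
rational constants and $k$ clocks of their own, for plants in \dTA{} with $n$
clocks. We prove that: (1) for $1\leq k<n$, SNNI control is undecidable, even
for deterministic plants and with the constants $0$ and $1$ only; (2) for
$k=0$, it is undecidable for deterministic one-clock plants, with or without
discrete memory; (3) for deterministic one-clock plants, it is also
undecidable for arbitrary state-based controllers that let time diverge.
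Together with~\cite{BCLR}, this places the boundary of decidability exactly at
$k=n$.

\smallskip
\noindent\textbf{\textit{Organization of the paper.}}
Section~\ref{sec-prelim} fixes the model. Section~\ref{sec-problem} states the
problem and treats the decidable case. Sections~\ref{sec-k} and~\ref{sec-zero}
contain the two reductions, and Section~\ref{sec-concl} lists the questions
that remain.

\section{Preliminaries}
\label{sec-prelim}

A plant is a timed automaton (TA)~\cite{AD} without silent edges. Guards are
conjunctions of comparisons of a clock with a natural number, and invariants
are conjunctions of upper bounds. A \emph{state} is a location together with a
valuation that satisfies its invariant. A TA is \emph{deterministic} if any
two edges with the same source, the same action and overlapping guards have
the same target and the same resets. A \emph{run} is a finite sequence of
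delays and discrete transitions from the initial state. Consecutive delays are
merged, so that shortening the last delay of a run gives a prefix of it.

Each action is either \emph{low} or \emph{high}, and either
\emph{controllable} or \emph{uncontrollable}. A \emph{low run} is a run
without high actions. The \emph{low trace} of a run is the sequence of its low
actions with their dates. A plant is in \dTA{} if deleting its high edges
leaves a deterministic TA.

\begin{definition}[Controller]
A \emph{controller} is a set of runs, called \emph{permitted}, that contains
the empty run and is closed under prefixes and under extension by
uncontrollable transitions. It contains either all or none of the extensions
of a run by a given action. It is
\begin{itemize}
\item \emph{non-blocking} if, after every permitted run, it permits either all
delays, or some delay (possibly $0$) followed by a controllable action;
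\item \emph{timelock-free} if every permitted run has a permitted extension,
by delays and controllable actions, that lasts one more time unit;
\item \emph{state-based} if what it permits after a permitted run depends only
on the last state;
\item \emph{secure} if it is non-blocking and enforces SNNI, that is, every
permitted run has the same low trace as some permitted low run.
\end{itemize}
\end{definition}

In~\cite{BCLR} a controller maps each run to a set of controllable actions,
possibly with a symbol $\lambda$ that lets time pass. The runs of the
controlled system then form a controller in our sense. Our definition also
allows strict deadlines.

A \emph{constraint} is a Boolean combination of comparisons $u\bowtie c$ and
$u-u'\bowtie c$, where $u,u'$ are clocks of the plant or of the controller and
$c$ is rational.

\begin{definition}[$k$-clock controller]
A \emph{$k$-clock controller} has clocks $z_1,\dots,z_k$, initially $0$, and a
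finite set of \emph{modes}, one of them initial. For each mode and each
location of the plant it specifies:
\begin{itemize}
\item for each controllable action, a constraint saying when it is permitted;
\item two constraints \emph{Wait} and \emph{Inv}; a delay $d$ of the plant is
permitted if \emph{Wait} holds during $[0,d)$ and \emph{Inv} holds during
$(0,d]$;
\item for each action, a finite partition of the valuations by constraints.
When the action occurs, the part containing the current valuation determines
the next mode and the clocks $z_i$ to reset.
\end{itemize}
Its \emph{denominator} is the least $N\geq1$ such that all its constants are
multiples of $1/N$.
\end{definition}

The constraint \emph{Wait} plays the role of $\lambda$, and \emph{Inv} that of
an invariant. The controllers built in our two reductions use only
\emph{Wait}, so the lower bounds hold with or without strict deadlines. A
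\emph{configuration} consists of the state of the plant, the mode and the
values of the $z_i$.

We reduce from tiling problems. A \emph{tile system} $\mathcal T=(T,H,V)$
consists of a finite set $T=\{0,\dots,|T|-1\}$ and two relations
$H,V\subseteq T^2$. A \emph{tiling} of a subset of $\mathbb Z^2$ is a map
$\tau$ from this subset to $T$ such that $H(\tau(i,j),\tau(i+1,j))$ and
$V(\tau(i,j),\tau(i,j+1))$ hold wherever they are defined. A tiling of
$\mathbb Z^2$ is \emph{periodic} if it has a period $\pi\geq1$ in both
coordinates.

\begin{fact}[Gurevich and Koryakov~\cite{GK}]\label{fact-gk}
No decidable set contains all the tile systems that have a periodic tiling and
none of those that have no tiling of $\mathbb Z^2$. In particular, the
existence of a periodic tiling is undecidable.
\end{fact}

\section{The SNNI Control Problem with $k$ Clocks}
\label{sec-problem}

For fixed $n\geq1$ and $k\geq0$, the input is a plant $A$ in \dTA{} with at
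most $n$ clocks, and the question is:
\begin{equation}\tag{SNNI-CP$(n,k)$}
\textit{Does $A$ have a secure $k$-clock controller?}
\end{equation}

\subsection{Preliminary Remarks}

The non-blocking condition is mentioned as an option in~\cite{BCLR}. Without
it, the number of clocks would be irrelevant. Indeed, every controller permits
the runs of duration $0$ made of uncontrollable actions, and the low trace of
such a run can only be matched by a run of the same kind. Hence the controller
that stops time and forbids all controllable actions enforces SNNI whenever
some controller does.

\begin{example}
Let the plant have one clock $y$, a controllable low action $a$ and an
uncontrollable high action $h$. In the initial location, $a$ is possible when
$y=1$. When $y\leq1$, the action $h$ resets $y$ and leads to a location with
invariant $y\leq1$, where $a$ is always possible. Nothing follows $a$. If $h$
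occurs at date $t$, a secure controller must produce $a$ exactly $1-t$ time
units later. One extra clock is enough for this. A $0$-clock controller with
denominator $N$ fails, because it reaches the same configuration for all
$t\in(0,1/N)$.
\end{example}

\subsection{The Case $k\geq n$}

The next theorem and its algorithm are due to~\cite{BCLR}. We include a proof
to check them against the definitions above.

\begin{theorem}\label{thm-upper}
If a plant in \dTA{} with $n$ clocks has a secure controller, then it has a
secure $n$-clock controller with integer constants. Whether it has one can be
decided in EXPTIME.
\end{theorem}

\begin{IEEEproof}
For a set $G$ of states, define an observer with states $G\cup\{\bot\}$. A
delay $d$ takes it from $t$ to $t+d$ if $t+d'\in G$ for all $d'\in[0,d]$, and
to $\bot$ otherwise. It stays in $\bot$ under delays, and it ignores high
actions. A low action takes it from $t$ to the unique successor of $t$ in the
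plant, if this successor exists and lies in $G$. Any other low action,
including one from $\bot$, is an \emph{error}.

Consider pairs formed by a state of the plant and a state of the observer. An
action is \emph{$Z$-safe} at a pair if it is enabled in the plant, causes no
error, and leads only to pairs of $Z$. Let $\Win(G)$ be the largest set $Z$
such that, at every pair of $Z$:
\begin{enumerate}
\item every enabled uncontrollable action is $Z$-safe;
\item either all delays are possible and stay in $Z$, or some possible delay
stays in $Z$ and reaches a pair with a $Z$-safe controllable action.
\end{enumerate}
Let $G_0$ be the set of all states, and
$G_{j+1}=\{t\in G_j\mid (t,t)\in\Win(G_j)\}$. Region-equivalent pairs have
matching discrete transitions and cross the same regions as time
passes~\cite{AD}. So, by induction, $G_j$ is a union of regions, and
$\Win(G_j)$ is a union of regions over $2n$ clocks that is computable in
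exponential time. The sequence reaches a limit $G^*$ after at most
exponentially many steps.

Let $C$ be a secure controller, and $G_C$ the set of last states of its
permitted low runs. We show by induction that $G_C\subseteq G_j$. Let $\rho$
be a permitted low run ending in $t$, and start the observer for $G_j$ in $t$
at the end of $\rho$. A permitted extension of $\rho$ that ends with a further
low action has the low trace of a permitted low run. By determinism this low
run extends $\rho$, and it stays in $G_C\subseteq G_j$. So no permitted
extension causes an error. As $C$ is non-blocking, the set of pairs reached by
these extensions satisfies 1) and 2). Hence $t\in G_{j+1}$. In particular, the
initial state is in $G^*$.

Conversely, suppose that the initial state is in $G^*$. Run the observer for
$G^*$, and permit exactly the $\Win(G^*)$-safe actions and the delays that
stay in $\Win(G^*)$. By 1) and 2), this is a non-blocking controller. Since no
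error occurs, each of its low traces is the trace of a low run that stays in
$G^*$. Along that run, every pair has the form $(t,t)$ with $t\in G^*$, and so
lies in $\Win(G^*)$. That run is therefore permitted, and the controller is
secure.

The controller uses $n$ clocks for the observer. Its mode is the location and
region of the observer after the last action, or $\bot$. The mode and the
current region determine the regions crossed since that action, and thus
whether the observer has moved to $\bot$. All the decisions are therefore
given by constraints with integer constants.
\end{IEEEproof}

\subsection{Conventions for the Reductions}

The plants built below are deterministic and have a single high action $h$,
which is uncontrollable. Their locations form a \emph{low part}, containing
the initial location $\ell_0$, and a \emph{high part}, which is entered only
by $h$ and never left. Every $h$-edge leads to the high part. The low part has
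no invariants. It contains a location $\top$ whose only edges are self-loops
on all low actions. Guards, resets and invariants are absent unless we mention
them, and a case distinction on clocks stands for several edges.

The \emph{shadow} of a run is the low run with the same low trace and the same
duration. It is unique if it exists, and it exists for every run permitted by
a secure controller. Note also that a non-blocking controller permits all
delays in a location without controllable edges.

\section{Controllers with $1\leq k<n$ Clocks}
\label{sec-k}

\begin{theorem}\label{thm-k}
Let $k\geq1$. From a tile system $\mathcal T$ one can compute a deterministic
plant $A_k(\mathcal T)$, with $k+1$ clocks and constants in $\{0,1\}$, such
that:
\begin{enumerate}
\item if $\mathcal T$ has a periodic tiling, then $A_k(\mathcal T)$ has a
secure $k$-clock controller with constants in $\{0,1\}$;
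\item if $A_k(\mathcal T)$ has a secure $k$-clock controller, with any
rational constants, then $\mathcal T$ tiles $\mathbb Z^2$.
\end{enumerate}
Hence SNNI-CP$(n,k)$ is undecidable for $1\leq k<n$, and remains so if the
constants of the controller are restricted to $0$ and $1$.
\end{theorem}

The idea is as follows. One timed word gives a position $p\in\mathbb N^2$ and
a tile $q$ to the controller in the low part. The same word gives a $2\times2$
square containing $p$ to the controller in the high part. In the low part, the
controller must bet on whether the tile at $p$ is $q$. It does so by choosing
which of the $k+1$ clocks of the plant it does not copy. In the high part, it
must then announce a tiling of the square. SNNI forces the bet to agree with
the announcement, so overlapping squares agree with each other.

\subsection{Queries}

The first gadget forces the controller to keep a copy of a given clock. The
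clocks of the plant are $y_0,\dots,y_k$. We use uncontrollable low actions
$\ask_0,\dots,\ask_k$, a controllable low action $\now$, and a high location
$\mathit{end}$ without edges. For each $i$ there are two more locations:
\begin{itemize}
\item a low location $v_i$, with a $\now$-edge to $\top$ guarded by $y_i=1$;
\item a high location $v_i'$, with invariant $y_0\leq1$ and a $\now$-edge to
$\mathit{end}$.
\end{itemize}
To give \emph{query $i$} to a high location, we add an $\ask_i$-edge to $v_i'$
that resets all the clocks of the plant. To give it to a low location, we let
$\ask_i$ lead to $v_i$ if $y_i\leq1$, and to $\top$ otherwise. Each low
location that has queries also gets an $h$-edge to a fresh high location,
which has the same queries and no other edges.

\begin{lemma}\label{lem-copy}
Let $C$ be a secure $k$-clock controller with denominator $N$, and $\rho$ a
permitted run of duration less than $1/N$. Suppose that $\rho$ and its shadow
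both end in locations with query $i$, and that $y_i=t>0$ at the end of the
shadow. Then some clock of $C$ has value $t$ at the end of $\rho$.
\end{lemma}

\begin{IEEEproof}
Extend $\rho$ without delay by $h$, if $\rho$ is a low run, and then by
$\ask_i$. The plant is now in $v_i'$ with all its clocks at $0$, and the
shadow is in $v_i$. Because of the invariant, $C$ permits some delay $d$
followed by $\now$. By SNNI, the only such delay is $d=1-t>0$.

The constraint for $\now$ thus changes its value at $d$. Differences of clocks
do not change with time, so some clock reaches a multiple of $1/N$ at $d$. Its
value $u$ on entering $v_i'$ satisfies $u\equiv t \pmod{1/N}$. Both $u$ and
$t$ lie in $[0,1/N)$, so $u=t$. Since $t>0$, this is a clock of $C$, and it
was not reset during the extension.
\end{IEEEproof}

\subsection{Blocks}
\label{sec-blocks}

The second gadget conveys numbers through delays that are zero or positive. A
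\emph{block} is a timed word with letters $(ab)^ma$, where $m\geq1$. Number
its letters $0,\dots,2m$, and let $d_i$ be the delay between letters $i$ and
$i+1$. For $0\leq p,P\leq m$, we say that the block has
\begin{itemize}
\item \emph{low value} $p$ if $d_0,d_2,\dots,d_{2p-2}>0$ and $d_i=0$ for all
$i\geq2p$;
\item \emph{high value} $P$ if $d_1,d_3,\dots,d_{2P-1}>0$ and $d_i=0$ for all
$i\geq2P+1$.
\end{itemize}
A block has at most one value of each kind. If it has both, then $2P-1<2p$ and
$2p-2<2P+1$, so
\begin{equation}\label{eq-adjacent}
p\in\{P,P+1\}.
\end{equation}

Each value can be computed, modulo any fixed number, by a deterministic TA
with the single clock $y_0$. The \emph{low reader} resets $y_0$ at every $a$,
and counts the $b$'s at which $y_0>0$. Once it has seen a $b$ with $y_0=0$, it
requires $y_0=0$ at all later letters of the block. The \emph{high reader}
resets $y_0$ at every $b$, and counts the $a$'s, other than the first, at
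which $y_0>0$. Once it has seen a non-initial $a$ with $y_0=0$, it requires
$y_0=0$ at all later letters of the block. A reader \emph{fails} if its
requirement is violated. This happens exactly when the block has no value of
its kind.

\subsection{The Plant $A_k(\mathcal T)$}

Both parts read the prefixes of the words
\[
r_1\cdots r_k\;\;B_1\,\$\;B_2\,\$\;B_3\,\$\;\;\commit\;\;\go\;\;\omega ,
\]
where $B_1,B_2,B_3$ are blocks and $\omega$ is a map $\{0,1\}^2\to T$, called
an \emph{announcement}. All these actions are low, and among them only the
announcements are controllable.

The low part starts in $\ell_0$ and resets $y_i$ at $r_i$. It applies the low
reader to the three blocks, and moves to $\top$ if the reader fails. Let
$p=(p_1,p_2)$ be the low values of $B_1$ and $B_2$, and let $q\in T$ be the
low value of $B_3$ modulo $|T|$. The location records $p\bmod2$ and $q$. The
action $\commit$ resets $y_0$. An announcement $\omega$ leads to a location
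$F_0$ if $\omega(p\bmod 2)=q$, and to a location $F_1$ otherwise.

The high part starts reading after an $h$-edge from $\ell_0$. It applies the
high reader to $B_1$ and $B_2$, with no edge in case of failure. It records
$P\bmod2$, where $P=(P_1,P_2)$ are the two high values. It reads $B_3$ without
tests or resets. The action $\go$ resets $y_0$ and enters a location with
invariant $y_0\leq0$. This location has an $\omega$-edge to $\mathit{end}$
exactly when $x\mapsto\omega(x\bmod2)$ is a tiling of the square
$P+\{0,1\}^2$. This condition depends only on $P\bmod 2$.

In both parts, every location of the reading process after $r_k$ and before
$\commit$ gets the queries $1,\dots,k$. Location $F_0$ gets all the queries
except $1$, and location $F_1$ gets all the queries except $0$. Neither
$\ell_0$ nor $\top$ has queries. The plant is deterministic.

\subsection{Correctness of the Reduction}

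\begin{lemma}\label{lem-k-complete}
If $\mathcal T$ has a periodic tiling, then $A_k(\mathcal T)$ has a secure
$k$-clock controller with constants in $\{0,1\}$.
\end{lemma}

\begin{IEEEproof}
Let $\tau$ be a tiling with an even period $\pi$. By testing whether $y_0=0$,
the controller computes $p\bmod\pi$ and $q$ in the low part, and $P\bmod\pi$
in the high part. It behaves as follows.
\begin{itemize}
\item In both parts, it resets $z_i$ at $r_i$.
\item In the low part, it resets $z_1$ at $\commit$ if and only if
$\tau(p)=q$. If it did so, it permits the announcements leading to $F_0$, and
otherwise those leading to $F_1$.
\item In the high part, it permits the one announcement that describes $\tau$
on $P+\{0,1\}^2$.
\item In $v_i'$, it waits while $z_i<1$ and permits $\now$ when $z_i\geq1$.
Here $z_0$ stands for $z_1$.
\end{itemize}
Everything else is permitted. This controller is non-blocking. We check that
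every permitted run has a permitted shadow. The low part accepts the
uncontrollable low actions that the high part produces, so only $\now$ and the
announcements need attention.

Suppose that $\ask_i$ takes the shadow to $v_i$. Then $z_i$ equals the clock
$y_i$ of the shadow. This is clear before $\commit$, and for $F_0$ and $F_1$
it follows from the second rule. Hence $\now$ occurs when $y_i=1$, as
required.

Suppose that the high part announces $\omega$ and the shadow is not in $\top$.
Then $B_1$ and $B_2$ have both values, and $p\in P+\{0,1\}^2$
by~\eqref{eq-adjacent}. Thus $\omega(p\bmod2)=\tau(p)$. In the shadow,
$\omega$ leads to $F_0$ exactly when $\tau(p)=q$, so it is permitted.
\end{IEEEproof}

\begin{lemma}\label{lem-k-sound}
If $A_k(\mathcal T)$ has a secure $k$-clock controller, then $\mathcal T$
tiles $\mathbb Z^2$.
\end{lemma}

\begin{IEEEproof}
Let $C$ be such a controller, with denominator $N$, and let $m\geq|T|$. We
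build a tiling of $\{0,\dots,m\}^2$. As $m$ is arbitrary, K\"onig's lemma then
gives a tiling of $\mathbb Z^2$.

For $f=(f_1,f_2,f_3)\in\{0,\dots,2m\}^3$, let $u_f$ be the timed word
$r_1\cdots\commit\;\go$ of the above form in which each block has $2m+1$
letters and the delays are as follows. Inside $B_j$, the delays $d_i$ with
$i\geq f_j$ are $0$. All other delays, including the one before $r_1$, are
equal to $\delta$. We fix $\delta>0$ so small that every $u_f$ lasts less than
$1/N$. The block $B_j$ has low value $\lceil f_j/2\rceil$ and high value
$\lfloor f_j/2\rfloor$.

Let $\rho_f$ be the low run that reads $u_f$, and let $\rho_f'$ be the run
that takes $h$ at date $0$ and then reads $u_f$. Both are permitted, since no
controllable edge is available before $\go$. The shadow of both is $\rho_f$.

\emph{Step 1: in neither run does $C$ reset a clock at a letter of a block.}
After such a letter the queries $1,\dots,k$ are available, and the clocks
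$y_1,\dots,y_k$ of the shadow are positive and distinct. By
Lemma~\ref{lem-copy}, the $k$ clocks of $C$ have these $k$ values. So none of
them is $0$.

\emph{Step 2: what $C$ can learn.}
All clocks stay below $1/N$. The constraints that hold at a given point are
therefore determined by the order, ties included, of the current date and the
dates of the last resets of the clocks. Two actions of $u_f$ have the same
date only if they belong to the same block. By Step~1, only $y_0$ is reset
inside a block. So, given the earlier resets, the only thing that can vary
with $f$ is whether $y_0=0$ at a letter of a block. This is also the only test
that the plant performs along these runs.

In $\rho_f$, we have $y_0=0$ on reaching letter $i$ of $B_j$ exactly when
$i>2\lceil f_j/2\rceil$. In $\rho_f'$, this happens exactly when $j\leq2$ and
$i>2\lfloor f_j/2\rfloor+1$. By induction along the runs, we obtain:
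\begin{itemize}
\item the locations, modes and resets along $\rho_f$ depend only on the three
low values;
\item the locations, modes and resets along $\rho_f'$, and the constraints
that hold at its end, depend only on
$P=(\lfloor f_1/2\rfloor,\lfloor f_2/2\rfloor)$.
\end{itemize}
Time cannot pass at the end of $\rho_f'$, so $C$ permits an announcement
there. By the second item we can choose one, $\omega_P$, that depends only on
$P$.

\emph{Step 3: the bet.}
Let $P\in\{0,\dots,m-1\}^2$, $p\in P+\{0,1\}^2$ and $q\in T$. Take
$f=(p_1+P_1,\,p_2+P_2,\,2q)$. The low values are then $p_1,p_2,q$, and the
first two high values are $P_1,P_2$. By SNNI, $C$ permits $\omega_P$
immediately after $\rho_f$. After this announcement the clocks $y_0,\dots,y_k$
are positive and distinct, and $y_0=\delta$ is the smallest. We apply
Lemma~\ref{lem-copy} at this point.

If the location is $F_0$, some clock of $C$ equals $y_0$, so it was reset at
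$\commit$. If the location is $F_1$, the clocks of $C$ have the values of
$y_1,\dots,y_k$, so none was reset at $\commit$. Therefore
\[
\omega_P(p\bmod2)=q\quad\Longleftrightarrow\quad
C\text{ resets a clock at }\commit\text{ in }\rho_f .
\]
By Step~2, the right-hand side depends only on $p$ and $q$. Since $q$ is
arbitrary, $\omega_P(p\bmod2)$ is the same tile $\tau(p)$ for all the squares
$P+\{0,1\}^2$ that contain $p$. The high part allows $\omega_P$ only if it
tiles its square, and any two adjacent points lie in a common square. Hence
$\tau$ is a tiling of $\{0,\dots,m\}^2$.
\end{IEEEproof}

Theorem~\ref{thm-k} follows from Lemmas~\ref{lem-k-complete}
and~\ref{lem-k-sound} and Fact~\ref{fact-gk}.

\section{Controllers without Clocks}
\label{sec-zero}

A controller without clocks has no reset to bet with, so the previous
reduction does not apply. We use instead its freedom to choose rational
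constants. With a single mode, such a controller merely restricts the guards
and the delays of the plant.

\begin{theorem}\label{thm-zero}
From a tile system $\mathcal T$ one can compute a deterministic one-clock
plant $A_0(\mathcal T)$ for which the following are equivalent:
\begin{enumerate}
\item $\mathcal T$ has a periodic tiling;
\item there is a secure $0$-clock controller with one mode;
\item there is a secure $0$-clock controller;
\item there is a secure, timelock-free, state-based controller, not
necessarily given by constraints.
\end{enumerate}
Hence 2), 3) and 4) are undecidable for deterministic one-clock plants.
\end{theorem}

Here the controller writes out a tiling in the high part, one row per time
unit. The low part checks a single column, selected by the phase of its clock.
Repeated high actions first erase this phase from the memory of the
controller, which must then get every column right.

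\subsection{Patterns}

Let $\Gamma=T^2\cup\{\#\}$. In this section, \emph{letter} means an element of
$\Gamma$. A \emph{row} is a non-empty word $(q_1,b_1)\cdots(q_w,b_w)$ such
that $H(q_i,q_{i+1})$ holds for $i<w$ and $H(q_w,q_1)$ holds. It is
\emph{closing} if $V(q_i,b_i)$ holds for all $i$. The second components will
carry a copy of the bottom row. Let $K$ be the set of words
$\#u_1\#\cdots\#u_m\#$, with $m\geq1$, in which every $u_j$ is a row and $u_m$
is the only closing one. This language is regular and prefix-free.

We add two symbols, $\vdash$ for ``before the start'' and $\square$ for ``no
letter''. The relation $\rhd$ consists of the following pairs, for all tiles
$q,q',b$:
\[
\begin{gathered}
{\vdash}\rhd{\vdash},\qquad {\vdash}\rhd\square,\qquad {\vdash}\rhd\#,\qquad
{\vdash}\rhd(q,q),\\
\square\rhd\square,\qquad \#\rhd\#,\qquad
(q,b)\rhd(q',b)\ \text{ if }V(q,q').
\end{gathered}
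\]
A \emph{pattern of width $W\geq1$} is a word $\gamma_0\gamma_1\cdots$ over
$\Gamma$ with two properties. First, it either belongs to $K$, or is infinite
and all its finite prefixes extend to words of $K$. Second,
$\gamma_{i-W}\rhd\gamma_i$ holds at every position $i$, where
$\gamma_j={\vdash}$ for $j<0$.

\begin{lemma}\label{lem-pattern}
If $\mathcal T$ has a periodic tiling, there is a finite pattern. If there is
a pattern, $\mathcal T$ has a periodic tiling.
\end{lemma}

\begin{IEEEproof}
Given a tiling of period $\pi$, list the rows of a $\pi\times\pi$ square from
the bottom, pairing each tile with the bottom tile of its column. The last row
is closing. Stopping at the first closing row gives a pattern of width
$\pi+1$.

Conversely, in a pattern the positions of $\#$ are $W$-periodic and include
$0$. So a row, shifted by a multiple of $W$ within the word, lands on a row.
If the pattern is finite, shift its closing row backwards until it lies among
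the first $W$ positions. This gives a stack of rows, each $V$-compatible with
the next. Their second components spell the bottom row, and the top row is
closing. Repeating the stack in both directions gives a periodic tiling. If
the pattern is infinite, two forward shifts of its first row are equal, and we
repeat the stack between them.
\end{IEEEproof}

\subsection{The Plant $A_0(\mathcal T)$}

If $K$ is empty, there is no periodic tiling. We then take a plant with no
edges and the invariant $y\leq0$, which has no non-blocking controller.

Otherwise, take a deterministic finite automaton for $K$ in which every state
can reach a final state. Its final states have no outgoing edges, as $K$ is
prefix-free. We may assume that its initial state $g_0$ has no incoming edge.
By recording the parity of the length, we may also assume that it has no
self-loop.

The plant has one clock $y$. The letters are controllable low actions, and
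$\go$ and $\tick$ are uncontrollable low actions.

The high part consists of this automaton and a location $s$. It has edges
$\ell_0\xrightarrow{h}s$, $s\xrightarrow{h}s$ and $s\xrightarrow{\go}g_0$, all
of which reset $y$. Location $g_0$ has the invariant $y\leq0$. Every non-final
state of the automaton gets a $\tick$ self-loop.

The low part has a location $(\alpha,\beta)$ for all
$\alpha,\beta\in\Gamma\cup\{\vdash,\square\}$. It holds the previous and the
current entry of the column being checked. From $\ell_0$, the action $\go$
leads to $(\vdash,\vdash)$ if $y>1$, and to $\top$ otherwise. In location
$(\alpha,\beta)$, let $D=2$ if $\beta={\vdash}$ and $D=1$ otherwise. The edges
are as follows.
\begin{itemize}
\item When $y=0$, a letter $\gamma$ is enabled if $\beta=\square$ and
$\alpha\rhd\gamma$, and leads to $(\alpha,\gamma)$. Otherwise it is not
enabled.
\item When $0<y<D$, every letter is a self-loop. When $y\geq D$, every letter
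leads to $\top$.
\item The action $\tick$ is enabled exactly when $y=0$ or $\alpha\rhd\beta$.
If $y=D$, it resets $y$ and leads to $(\beta,\square)$. Otherwise it is a
self-loop.
\end{itemize}

\subsection{Correctness of the Reduction}

From now on, \emph{dates} are measured from $\go$. Given a sequence of dated
letters, we write $c(t)$ for the letter with date $t$. We let $c(t)=\square$
if $t\geq0$ and there is no such letter, and $c(t)={\vdash}$ if $t<0$.

\begin{lemma}\label{lem-0-complete}
If $\mathcal T$ has a periodic tiling, then $A_0(\mathcal T)$ has a secure,
timelock-free $0$-clock controller with one mode.
\end{lemma}

\begin{IEEEproof}
Let $\gamma_0\cdots\gamma_e$ be a finite pattern of width $W$, and let $g_j$
be the state reached after its first $j$ letters. In the state $(g_j,\,y=j/W)$,
for $0\leq j\leq e$, the controller permits only the letter $\gamma_j$ and
does not wait. Elsewhere in the high part it waits and permits no letter. In
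the low part it permits everything. Since $g_{j+1}\neq g_j$, each $\gamma_j$
is produced once, at date $j/W$, before time can pass this date. The
controller is timelock-free, and hence non-blocking.

It remains to see that the low part accepts every low trace. Nothing is
refused in $\top$. No tick or letter is refused in $(\vdash,\vdash)$ either,
because $y>1$ there. The other locations $(\alpha,\beta)$ are reached only if
$\go$ occurs at time $2-\theta$ for some $\theta\in[0,1)$. The clock of the
shadow is then reset at consecutive dates $\theta,\theta+1,\dots$. Unless the
shadow has entered $\top$, each of these resets is made by a tick that
precedes the letter of that date, if there is one.

Let $t$ be the date of such a reset. Final states have no ticks, so
$t\leq e/W$, and the definition of a pattern gives $c(t-1)\rhd c(t)$. The
location after the reset is $(c(t-1),\square)$. The letter of date $t$, if
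any, is accepted there and occurs before time passes. The location is then
$(c(t-1),c(t))$, which accepts all ticks and all later letters.
\end{IEEEproof}

\begin{lemma}\label{lem-column}
Let $\theta\in[0,1)$, and let $u$ be a finite or infinite sequence of dated
ticks and letters such that:
\begin{itemize}
\item every letter is preceded by a tick with the same date;
\item there is a tick at every date of $\theta+\mathbb N$ that $u$ reaches;
\item the low part accepts all finite prefixes of $u$ after a $\go$ at time
$2-\theta$.
\end{itemize}
Let $t\in\theta+\mathbb N$. Then at most one letter has date $t$. Moreover,
$c(t-1)\rhd c(t)$ holds if $u$ has a letter at date $t$ or any action after
date $t$.
\end{lemma}

\begin{IEEEproof}
We argue by induction on $t$. The clock reaches $D$ exactly at the dates of
$\theta+\mathbb N$. The first action at such a date is a tick, which resets
the clock. So $\top$ is never entered, and the location after this tick at
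date $t$ is $(c(t-1),\square)$. A first letter at date $t$ is accepted only if
$c(t-1)\rhd c(t)$, and a second one is refused. The first action after date
$t$ is a tick with $y>0$, which also requires $c(t-1)\rhd c(t)$.
\end{IEEEproof}

\begin{lemma}\label{lem-0-sound}
Let $C$ be a secure controller for $A_0(\mathcal T)$ that is either a
$0$-clock controller, or state-based and timelock-free. Then there is a
pattern.
\end{lemma}

\begin{IEEEproof}
In each case we build one sequence of dated letters to which
Lemma~\ref{lem-column} applies for all the relevant values of $\theta$.

\emph{Case 1: $C$ is a $0$-clock controller with denominator $N$.}
For $\theta\in[0,1)$, let $\sigma_\theta$ be the run that repeats $3N$ times a
delay $(2-\theta)/(3N)$ followed by $h$, and then takes $\go$. It is
permitted, and $\go$ occurs at time $2-\theta$. At every $h$ we have
$0<y<1/N$. Hence all the runs $\sigma_\theta$ end in the same configuration.

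Let $\eta=1/(2N)$. We continue from this configuration as follows. At each
date $j\eta$, for $j=0,1,\dots$, take a tick. Then, as long as the location is
not final and the delay $\eta$ is not permitted, take a letter that is
permitted at once. Stop if the location is final, and otherwise wait $\eta$.

We check that such a letter exists. Here $y=j\eta$, and all constants are
multiples of $2\eta$. If the delay $\eta$ is not permitted, then $C$, being
non-blocking, permits a delay $d<\eta$ followed by a letter. If $j$ is odd,
$j\eta$ and $j\eta+d$ satisfy the same constraints, so this letter is
permitted at once. If $j$ is even, all values in $(j\eta,(j+1)\eta]$ satisfy
the same constraints. Then $d>0$ would make the delay $\eta$ permitted, so
$d=0$.

The resulting sequence is permitted after every $\sigma_\theta$. By SNNI, it
satisfies the hypotheses of Lemma~\ref{lem-column} for every multiple
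$\theta\in[0,1)$ of $\eta$. In particular, at most one letter is taken at each
date. So the sequence either reaches a final state or has unbounded dates.

\emph{Case 2: $C$ is state-based and timelock-free.}
Let $\sigma_\theta$ consist of a delay $2-\theta$, then $h$, then $\go$. It is
permitted and ends in the state $(g_0,\,y=0)$. From this state,
timelock-freedom gives a permitted sequence of delays and letters with
unbounded duration. We cut it if it reaches a final state. Ticks do not change
the state, so for each $\theta\in[0,1)$ we can insert the ticks required by
Lemma~\ref{lem-column}, and the result is permitted after $\sigma_\theta$. By
SNNI, the lemma applies.

\emph{Conclusion.}
In both cases, let $\gamma_0,\gamma_1,\dots$ be the letters and
$t_0,t_1,\dots$ their dates. Let $t^*$ be the date at which a final state is
reached, or $\infty$ if none is. The invariant of $g_0$ gives $t_0=0$.
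Lemma~\ref{lem-column} applies to the fractional part of every $t_i$. So the
dates increase strictly, and $c(t-1)\rhd c(t)$ holds for all $t\in[0,t^*]$
with such a fractional part.

For $1\leq t\leq t^*$, it follows that there is a letter at date $t$ if and
only if there is one at date $t-1$. Let $W$ be the number of letters in
$[0,1)$, which is finite and positive. Then $t_i=t_{i-W}+1$ for $i\geq W$, and
$\gamma_{i-W}\rhd\gamma_i$ for all $i$. The word belongs to $K$ if
$t^*<\infty$, and it is infinite otherwise. It is therefore a pattern.
\end{IEEEproof}

A $0$-clock controller with one mode is state-based. So
Theorem~\ref{thm-zero} follows from Lemmas~\ref{lem-pattern},
\ref{lem-0-complete} and~\ref{lem-0-sound}. We can now put the three theorems
together.

\begin{corollary}\label{cor-main}
For all $n\geq1$ and $k\geq0$, SNNI-CP$(n,k)$ is decidable if and only if
$k\geq n$. For $k<n$, it remains undecidable on deterministic plants that are
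known to have a secure $n$-clock controller.
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm-upper}, \ref{thm-k}
and~\ref{thm-zero}. For the second, Theorem~\ref{thm-upper} lets us recognize
the plants without a secure $n$-clock controller, and these have no secure
controller at all.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm-k} and~\ref{thm-zero} also hold for the cosimulation-based
property CSNNI of~\cite{GMR,BCLR}. Indeed, CSNNI implies SNNI. Conversely, the
controllers of Lemmas~\ref{lem-k-complete} and~\ref{lem-0-complete} permit the
shadow of every permitted run, and relating each run to its shadow gives the
required weak simulation.
\end{remark}

Table~\ref{tab-summary} collects the results.

\begin{table}[hbtp]
\centering
\begin{tabular}{||l||c|c|c||}\hline\hline
Constants of the controller & $k=0$ & $1\leq k<n$ & $k\geq n$\\\hline\hline
Rational & undecidable (Theorem~\ref{thm-zero})
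 & undecidable (Theorem~\ref{thm-k})
 & EXPTIME (\cite{BCLR}, Theorem~\ref{thm-upper})\\\hline
Integer & not settled here & undecidable (Theorem~\ref{thm-k})
 & EXPTIME (\cite{BCLR}, Theorem~\ref{thm-upper})\\\hline\hline
\end{tabular}
\smallskip
\caption{Results for SNNI-CP$(n,k)$}
\label{tab-summary}
\end{table}

\section{Conclusion and Future Work}
\label{sec-concl}

For non-blocking controllers given as deterministic timed automata with
rational constants, the doubling of clocks in~\cite{BCLR} cannot be improved.
With $n$ additional clocks, SNNI control for \dTA{} is in EXPTIME. With any
smaller number it is undecidable. In particular, some plants need all $n$
clocks, and the least number of clocks that a plant needs cannot be computed.
For $1\leq k<n$, fixing the constants of the controller does not restore
decidability.

Two questions remain. The first is the case of controllers without clocks
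whose constants are integers, which neither reduction covers. The second is to
find natural subclasses of \dTA{} for which a controller with the fewest
clocks can be computed.

\end{document}
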